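# What can be estimated in a Markov linear model under moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov linear model of Gutierrez and Müller, the response is a sum of independent contributions, one for each of $c$ qualitative predictors. They estimate differences of means and variances between categories, consistently under second moments and at rate $n^{-1/2}$ under fourth moments. We prove converses to both results.

Consider a functional of the laws of the contributions that ignores at least one predictor. If it can be estimated consistently for all laws with finite second moments, then it is a function of contrasts of means and variances. The same conclusion holds if it is continuous and can be estimated at rate $n^{-1/2}$ for all laws with finite fourth moments. We characterize the consistently estimable functionals of this kind exactly, for every moment order and every Markov chain.

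For positive transitions, we also classify the complete, transitive and Borel measurable rankings of two categories that are identifiable on a moment class. They are lexicographic in linear forms of the cumulants. Finally, for uniformly bounded contributions, transitions bounded below and $c\to\infty$, a sample size between $c^k$ and $c^{k+1}$ allows two categories to be compared through the differences of their first $k$ cumulants and in no other way.

## 1 Introduction

We study a linear model with qualitative predictors $X^{(1)},\dots,X^{(c)}$ and response
$$Y=S(X^{(1)},1)+\dots+S(X^{(c)},c).$$
The predictors form a Markov chain. The contributions $S(i,j)$ are independent, unobserved, and have unknown laws. Gutierrez and Müller [11, 12] introduced this model with the aim of estimating the law of $S$. They noted that a constant can be moved from one predictor to another without changing the data. They then constructed estimators of
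$$\mathbb E[S(i,j)]-\mathbb E[S(i',j)]\qquad\text{and}\qquad \mathbb V[S(i,j)]-\mathbb V[S(i',j)]. \tag{1}$$

This leaves open what else can be learned. The data determine infinitely many parameters, and the ambiguity of shifts does not exclude a comparison of interquartile ranges, of shapes, or of tails.

We show that under the assumptions of [12] the list (1) is complete. Call a functional of the law of $S$ a *feature* if it ignores at least one predictor. Suppose, for this informal description, that all transitions are positive.

* A feature that is consistently estimable for all laws with finite second moments is a function of the differences (1). No regularity of the feature and no uniformity of the convergence is assumed. We determine exactly which functions occur.
* A continuous feature that is estimable at rate $n^{-1/2}$ for all laws with finite fourth moments is also a function of (1).
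* Suppose that categories are ranked by a Borel measurable index, defined on all laws with finite variance. The law of the data determines this ranking only if the index is an increasing function of a linear combination of mean and variance.

For other moment orders, the corresponding cumulants take the place of mean and variance.

The proofs use two observations. First, the ignored predictor can erase all frequencies outside an arbitrarily small interval. Second, near the origin, a quotient of two characteristic functions with the same mean and variance is an infinite product of factors that each equal $1$ on some smaller interval. An identifiable feature cannot notice finitely many of these factors. Baire's category theorem shows that an estimable feature cannot notice infinitely many either. Kolmogorov's zero–one law does the same for a measurable ranking.

### 1.1 Motivation

In the application behind [12], the predictors are workstations, the categories are parallel machines, and $Y$ is the quality of the finished product. An engineer who looks for unreliable machines must first choose a criterion. Mean and variance may seem a convenient first choice, to be replaced later by something finer or more robust. Our results say that no replacement is available if the machines are only assumed to have finite variances.

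On a fixed network, stronger assumptions such as boundedness do permit further comparisons, see Example 14. We show that on long lines this gain is limited by the sample size. For contributions in $[-1,1]$, transitions bounded below, and $c^2\ll n=O(c^3)$, every consistent comparison of two machines is again a function of (1).

### 1.2 Related work

The closest result is Mattner's characterization of cumulants [17, 18], which builds on work of Halász and of Ruzsa and Székely [23]. It states that a functional on a moment class that is additive under convolution and continuous in weighted total variation is a linear combination of cumulants. From this work we take the use of compactly supported characteristic functions and of quotients of laws. Theorem 8 replaces continuity by measurability and the additive functional by an order. Theorem 5 assumes neither additivity nor continuity. Additive functionals that are monotone for stochastic orders are classified in [9, 19, 21]. We assume no monotonicity.

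Topological conditions for consistent estimation go back to Le Cam and Schwartz [16]. Following Cover [6], Dembo and Peres [8] determined which hypotheses on a directly observed mean can be decided. They found different answers for one moment and for more than one moment. The two cases of Theorem 5 extend this distinction, and the category argument is of the kind used there. In our setting it has to be proved that the target depends on moments at all. Perturbations by a small distant mass are due to Bahadur and Savage [1].

Under further structure, more can be recovered from sums of independent variables. Examples are simultaneous observations of several sums [5], hyperexponential laws [25], and light-tailed signals with dependent coordinates [10]. Comparisons that are invariant under symmetric noise are studied in [15]. The lower bound in Section 6 uses moment matching, which is standard for Gaussian noise, see [2]. We need it for a general background.

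### 1.3 Outline

Section 2 fixes the model, and Section 3 constructs the perturbations used in the proofs. Section 4 contains the characterization of estimable features, Theorem 5, and the result on rates, Theorem 7. Rankings are classified in Theorem 8 of Section 5. Long lines are treated in Theorem 10 of Section 6. Section 7 gives examples, and the appendices contain three auxiliary lemmas.

## 2 The model

The network has $c\ge2$ columns and node set $V=\{(i,j):j\in[c],\,i\in[r_j]\}$. A path $p$ contains one node of each column. A Markov chain $Q$ chooses the path, and $\mathrm{Supp}^Q$ is the set of paths of positive probability. The response along $p$ is $b(p)=\sum_{v\in p}S(v)$.

Fix a real number $\alpha>0$ and put $k=\lfloor\alpha\rfloor$. The standing assumption of [12] is the case $\alpha=2$ of the following.

**Assumption 1.**

1. The entries of the quality matrix $S$ have finite absolute moments of order $\alpha$.
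2. The entries of $S$ and the random path $P$ are jointly independent.
3. We observe $n$ independent copies of $(P,b(P))$.

Let $\mathcal M$ be the space of real signed measures on $\mathbb R$ with
$$\|\sigma\|:=\int(1+|x|)^\alpha\,d|\sigma|(x)<\infty .$$
It is a Banach algebra under convolution. We write $\hat\sigma(\xi)=\int e^{i\xi x}d\sigma(x)$. Let $\mathcal P_\alpha\subset\mathcal M$ be the set of probability laws, and let $\kappa=(\kappa_1,\dots,\kappa_k)$ denote their first $k$ cumulants.

The unknown parameter is the family $\mu=(\mu_v)\in\Theta:=\mathcal P_\alpha^V$ of the laws of the entries. We write $\mathbb P_\mu$ for the law of the data and $\mu_p$ for the law of $b(p)$. Elements of $\Theta$ are convolved node by node, with unit $\delta_0$. We use two distances,
$$d(\mu,\nu)=\sum_v\|\mu_v-\nu_v\|\quad\ge\quad d_{TV}(\mu,\nu)=\sum_v|\mu_v-\nu_v|(\mathbb R).$$
Topological notions on $\Theta$ refer to the complete metric $d$ unless stated otherwise. Every bounded statistic $h$ of $n$ observations satisfies
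$$|\mathbb E_\mu h-\mathbb E_\nu h|\le n\,d_{TV}(\mu,\nu)\sup|h|. \tag{2}$$

**Definition 1.** A *feature* is a map $\Psi:\Theta\to\mathbb R$ that does not depend on the laws in some column, called the free column. It is *identifiable* if $\mathbb P_\mu=\mathbb P_\nu$ implies $\Psi(\mu)=\Psi(\nu)$. It is *estimable* if there are statistics $T_n$ that converge to $\Psi(\mu)$ in $\mathbb P_\mu$-probability for every $\mu\in\Theta$.

Estimable features are identifiable. The statistics may depend on $Q$.

**Remark 1.** Every comparison of machines within one workstation is a feature. An independent measurement error with unknown law in $\mathcal P_\alpha$ is an additional column with one node. When such an error is present, every functional of the law of the original matrix $S$ is a feature.

We now define the analogue of (1) for an arbitrary chain. Fix $p_0\in\mathrm{Supp}^Q$. For $u\in\mathbb R^V$ put
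$$\Delta u=\Big(\sum_{v\in p}u_v-\sum_{v\in p_0}u_v\Big)_{p\in\mathrm{Supp}^Q},$$
and let $W=\Delta(\mathbb R^V)$, with the Euclidean norm. The *cumulant contrasts* are
$$K_l(\mu)=\Delta\big((\kappa_l(\mu_v))_{v\in V}\big)\in W,\qquad K=(K_1,\dots,K_k):\Theta\to W^k .$$
The map $K$ is continuous and additive under convolution. If all transitions are positive, then $\Delta u=0$ exactly when $u$ is constant on each column. In that case $K_1$ and $K_2$ are linear reparametrizations of the differences (1).

## 3 Perturbations of the quality matrix

Write $\mu\sim\nu$ if, on some neighborhood of $0$, the quotient $\hat\mu_p/\hat\nu_p$ is the same for all $p\in\mathrm{Supp}^Q$. Differentiating its logarithm at $0$ shows that $\mu\sim\nu$ implies $K(\mu)=K(\nu)$.

**Lemma 2.** *If $\Psi$ is an identifiable feature and $\mu\sim\nu$, then $\Psi(\mu)=\Psi(\nu)$.*

**Proof.** Choose $\rho\in\mathcal P_\alpha$ such that $\hat\rho$ is supported in the given neighborhood. One can take as its density the normalized square of a real Schwartz function with small Fourier support.

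Convolve the laws in the free column of $\mu$ with $\nu_{p_0}*\rho$, and those in the free column of $\nu$ with $\mu_{p_0}*\rho$. Neither value of $\Psi$ changes. The responses along $p$ now have characteristic functions $\hat\mu_p\hat\nu_{p_0}\hat\rho$ and $\hat\nu_p\hat\mu_{p_0}\hat\rho$, which agree on $\mathbb R$. $\square$

For a nonnegative $\lambda\in\mathcal M$, let
$$\mathrm{CP}(\lambda)=e^{-\lambda(\mathbb R)}\sum_{m\ge0}\lambda^{*m}/m!\in\mathcal P_\alpha$$
be the compound Poisson law. Its characteristic function is $\exp(\hat\lambda-\lambda(\mathbb R))$, and its $l$-th cumulant is $\int x^l\,d\lambda$. It depends continuously on $\lambda$, and
$$\|\mathrm{CP}(\lambda)-\delta_0\|\le e^{2\|\lambda\|}-1,\qquad |\mathrm{CP}(\lambda)-\delta_0|(\mathbb R)\le2\lambda(\mathbb R). \tag{3}$$

We fix two auxiliary objects.

* Signed measures $\beta_1,\dots,\beta_k$ on $\{0,\dots,k\}$ with $\int x^m d\beta_l=\mathbb 1\{m=l\}$ for $0\le m\le k$. They exist because the Vandermonde matrix is invertible.
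* A real Schwartz function $\chi$ with $\hat\chi=1$ near $0$. We put $\chi_t(x)=t^{-1}\chi(x/t)$.

Call $\sigma\in\mathcal M$ *flat* if its moments of orders $0,\dots,k$ vanish. Lemma A.1 provides the following facts.

**(F1)** If $\sigma$ is flat, then $\|\sigma*\chi_t\|\to0$ as $t\to\infty$.

**(F2)** For $\rho\in\mathcal P_\alpha$ there is $\sigma\in\mathcal M$ of total mass $0$ with $\hat\rho=e^{\hat\sigma}$ near $0$. Its moments of orders $1,\dots,k$ are the cumulants of $\rho$.

**Lemma 3.** *If $K(\mu)=K(\nu)$, then there are $\nu^t\sim\mu$ with $\nu^t\to\nu$ as $t\to\infty$.*

**Proof.** By (F2), there are $\sigma_v\in\mathcal M$ of mass $0$ with $\hat\mu_v/\hat\nu_v=e^{\hat\sigma_v}$ near $0$. The measures
$$\tau_v=\sigma_v-\sum_{l=1}^k\big(\kappa_l(\mu_v)-\kappa_l(\nu_v)\big)\beta_l$$
are flat. Since $K(\mu)=K(\nu)$, the sum $\sum_{v\in p}(\sigma_v-\tau_v)$ does not depend on $p\in\mathrm{Supp}^Q$. Define
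$$\Lambda_t=\sum_{v\in V}|\tau_v*\chi_t|,\qquad \nu^t_v=\nu_v*\mathrm{CP}(\Lambda_t+\tau_v*\chi_t).$$
By (F1) and (3), $\nu^t\to\nu$. For fixed $t$ we have, near $0$,
$$\frac{\hat\mu_p}{\hat\nu^t_p}=\exp\Big(\sum_{v\in p}(\hat\sigma_v-\hat\tau_v)-c\,\big(\hat\Lambda_t-\Lambda_t(\mathbb R)\big)\Big).$$
The right side does not depend on $p$. $\square$

The next lemma changes one contrast by means of rare jumps whose size is of order $x$.

**Lemma 4.** *There is a constant $C$ with the following property. For $l\in[k]$, $w\in W$ and $x\ge1$ there is $\pi_l(w,x)\in\Theta$, continuous in $w$, with $K_l=w$ and $K_m=0$ for $m\ne l$, such that*
$$d_{TV}(\pi_l(w,x),\delta_0)\le C|w|x^{-l},\qquad d(\pi_l(w,x),\delta_0)\le C|w|x^{\alpha-l}.$$
*The second bound is asserted when $|w|x^{\alpha-l}\le1$.*

**Proof.** Let $u\in\mathbb R^V$ be the image of $w$ under a fixed linear right inverse of $\Delta$. Let $\beta$ be $x^{-l}$ times the image of $\beta_l$ under multiplication by $x$. Up to order $k$, it has the same moments as $\beta_l$. Its total variation is $O(x^{-l})$ and its norm is $O(x^{\alpha-l})$. Put
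$$\pi_l(w,x)_v=\mathrm{CP}\big(|u|_\infty|\beta|+u_v\beta\big).$$
The term $|u|_\infty|\beta|$ is common to all nodes, so it does not affect $K$. The bounds follow from (3). $\square$

For $y\in W^k$ we write $\pi(y)=\pi_1(y_1,1)*\dots*\pi_k(y_k,1)$. The map $\pi$ is continuous, $\pi(0)=\delta_0$, and $K(\pi(y))=y$. In particular, $K$ is onto.

## 4 Estimable features

### 4.1 Consistent estimation

**Theorem 5.** *Let $Q$ be arbitrary and let $\Psi$ be a feature on $\Theta=\mathcal P_\alpha^V$.*

*(a) If $\alpha$ is not an integer, then $\Psi$ is estimable if and only if $\Psi=g\circ K$, where $g$ is a pointwise limit of continuous functions $g_N:W^k\to\mathbb R$.*

*(b) If $\alpha=k$ is an integer, then $\Psi$ is estimable if and only if $\Psi=g\circ K$, and there are continuous $g_N:W^k\to\mathbb R$ such that, for every $z\in W^{k-1}$,*
$$g_N(z,\cdot)\to g(z,\cdot)\quad\text{locally uniformly on }W .$$

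For $\alpha<1$ the space $W^0$ is a point, so only constant features are estimable.

**Proof.** *Sufficiency.* For each $p\in\mathrm{Supp}^Q$, take the $l$-th cumulant of the empirical law of the responses observed along $p$, or $0$ if there are none. Subtract the value for $p_0$ and project the resulting vector orthogonally onto $W$. Call the result $\widehat K_l$.

By the law of large numbers, $\widehat K_l$ is consistent for $l\le k$. The first $l$ powers of the response have moments of order $\alpha/l$. The Marcinkiewicz–Zygmund law and the central limit theorem therefore give
$$\widehat K_l-K_l=O_{\mathbb P}\big(n^{-\min(1/2,\;1-l/\alpha)}\big). \tag{4}$$
Hence there is a deterministic sequence $\varepsilon_n\to0$ such that, for every $\mu$, the errors of all contrasts of order $l<\alpha$ sum to at most $\varepsilon_n$ with probability tending to one.

Let $N=N(n)\to\infty$ so slowly that, for large $n$, $g_N$ varies by at most $1/N$ between points of the ball of radius $N$ at distance at most $\varepsilon_n$. Put $T_n=g_N(\widehat K)$. In case (a), $T_n=g_N(K)+o_{\mathbb P}(1)$. In case (b),
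$$T_n=g_N(K_1,\dots,K_{k-1},\widehat K_k)+o_{\mathbb P}(1).$$
In both cases $T_n\to g(K)$ in probability.

*Necessity, Step 1: a category argument.* Let $T_n$ be consistent and put $h_n(\mu)=\mathbb E_\mu\arctan T_n$. By (2), $h_n$ is continuous for $d_{TV}$, and hence for $d$. Moreover, $h_n\to\arctan\Psi$ pointwise.

Let $D\subset W^k$ be nonempty and compact, and let $\varepsilon>0$. The complete metric space $K^{-1}(D)$ is the union over $N$ of the closed sets
$$\{\mu\in K^{-1}(D):|h_n(\mu)-h_N(\mu)|\le\varepsilon/2\ \text{ for all }n\ge N\}.$$
One of them has an interior point. Since $h_N$ is continuous, we obtain a nonempty relatively open set $U\subset K^{-1}(D)$ and a number $a$ such that $|h_n-a|\le\varepsilon$ on $U$ for all $n\ge N$. These inequalities extend to the closure $\overline U^{TV}$ of $U$ in $(\Theta,d_{TV})$. Letting $n\to\infty$ gives
$$|\arctan\Psi-a|\le\varepsilon\quad\text{on }\overline U^{TV}. \tag{5}$$

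*Step 2: $\Psi$ is a function of $K$.* Take $D=\{y\}$. By Lemma 3, every $\mu\in K^{-1}(y)$ is equivalent to an element of $U$. By Lemma 2, the inequality in (5) then holds on all of $K^{-1}(y)$. Since $\varepsilon$ is arbitrary, $\Psi$ is constant on this fiber. Thus $\Psi=g\circ K$ for some $g$. Put $f=\arctan g$.

*Step 3: regularity of $g$.* For a general $D$, choose $\mu^0\in U$ and let $y^0=K(\mu^0)$. If $y\in D$ is close to $y^0$, then $\mu^0*\pi(y-y^0)\in U$, so $|f(y)-a|\le\varepsilon$. Lemma B.1(a) now proves (a).

Suppose that $\alpha=k$. For $w\in W$, let $(0,w)\in W^k$ be the vector with last component $w$ and all others zero. Let $y\in D$, $|y-y^0|<\delta$ and $|w|<\delta$, and consider
$$\mu=\mu^0*\pi\big(y-y^0+(0,w)\big),\qquad \mu^x=\mu*\pi_k(-w,x).$$
Then $K(\mu)=y+(0,w)$ and $K(\mu^x)=y$. Since $\alpha=k$, the second bound in Lemma 4 does not depend on $x$. So for $\delta$ small enough, $\mu^x\in U$ for all $x\ge1$. By the first bound, $d_{TV}(\mu^x,\mu)\to0$ as $x\to\infty$. Hence (5) applies to $\mu$ and yields
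$$|f(y+(0,w))-a|\le\varepsilon\qquad(y\in D,\ |y-y^0|<\delta,\ |w|<\delta). \tag{6}$$
Lemma B.1(b) completes the proof. $\square$

**Corollary 6.** *Let $\alpha=2$ and let all transitions be positive. Every estimable feature is a function of the differences (1). It can be estimated consistently by a sequence of continuous functions of the estimators of Gutierrez and Müller.*

**Proof.** The first claim is contained in Theorem 5(b). The sufficiency proof needs only consistent estimators of the variance differences and $n^{-1/2}$-consistent estimators of the mean differences. The differences of $\widehat T^{(n)}_{Q,U}$ and of $\widehat\Sigma^{(n)}_{Q,U}$ in [12, Section 5.2] have these properties. $\square$

### 4.2 Rates of convergence

**Theorem 7.** *Let $Q$ be arbitrary and $0<\gamma\le1/2$. Let $\Psi$ be a continuous feature on $\Theta=\mathcal P_\alpha^V$. Suppose that there are statistics with $T_n-\Psi(\mu)=O_{\mathbb P_\mu}(n^{-\gamma})$ for every $\mu\in\Theta$. Then $\Psi$ is a function of the contrasts $K_l$ with $l\le(1-\gamma)\alpha$. Conversely, every locally Lipschitz function of these contrasts can be estimated at this rate.*

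For $\alpha=4$ and $\gamma=1/2$, the setting of the central limit theorems in [12], only means and variances remain.

**Proof.** The converse follows from (4). For the direct part, Theorem 5 gives $\Psi=g\circ K$, and $g=\Psi\circ\pi$ is continuous. Fix $l\in[k]$ with $l>(1-\gamma)\alpha$, and fix $y\in W^k$ and a nonzero $w\in W$. Let $y_t$ be obtained by adding $tw$ to the $l$-th component of $y$. It suffices to show that $f(t)=g(y_t)$ is constant.

Let $F$ be the closed set of points near which $f$ is not constant, and suppose that $F\neq\emptyset$. The complete space $X=K^{-1}\{y_t:t\in F\}$ is covered by the sets
$$X_N=\big\{\mu\in X:\ \mathbb P_\mu(|T_n-\Psi(\mu)|>Nn^{-\gamma})\le\tfrac14\ \text{ for all }n\ge N\big\}.$$
They are closed, by (2) and the continuity of $\Psi$. So some $X_N$ contains a neighborhood in $X$ of a point $\mu^0$. Write $K(\mu^0)=y_{t_0}$ with $t_0\in F$.

Since $\gamma\alpha>\alpha-l$, there is $a>0$ with
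$$a(\alpha-l)<1<\gamma(1+al).$$
Let $I$ be a small open interval around $t_0$. For distinct $s,t\in F\cap I$, put $\theta=|t-s|$ and
$$\mu=\mu^0*\pi_l((s-t_0)w,1),\qquad \nu=\mu*\pi_l((t-s)w,\theta^{-a}).$$
Then $K(\mu)=y_s$ and $K(\nu)=y_t$. By Lemma 4 and $a(\alpha-l)<1$, both $\mu$ and $\nu$ lie in $X_N$ if $I$ is small. Also $d_{TV}(\mu,\nu)\le C\theta^{1+al}$.

Take $n=\lfloor(4C)^{-1}\theta^{-1-al}\rfloor$, which is at least $N$ if $I$ is small. By (2), the events
$$\{|T_n-f(s)|\le Nn^{-\gamma}\}\quad\text{and}\quad\{|T_n-f(t)|\le Nn^{-\gamma}\}$$
have $\mathbb P_\mu$-probabilities at least $3/4$ and $1/2$. They therefore intersect, and
$$|f(s)-f(t)|\le2Nn^{-\gamma}\le C'|s-t|^{\gamma(1+al)}.$$
The exponent exceeds $1$, so $f(F\cap I)$ has Lebesgue measure zero. The set $f(I\setminus F)$ is countable. Hence the interval $f(I)$ is a single point, which contradicts $t_0\in F$. $\square$

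## 5 Rankings of machines

In practice it may be enough to know which of two machines is better. In this section and the next, $\mu$ and $\nu$ denote single laws.

**Definition 2.** A *ranking* is a complete and transitive relation $\preceq$ on $\mathcal P_\alpha$ that is a Borel subset of $\mathcal P_\alpha^2$ for the topology of weak convergence. Ties are allowed.

For rankings, identifiability alone forces the conclusion.

**Theorem 8.** *Let all transitions be positive and let $r_j\ge2$. For a ranking on $\mathcal P_\alpha$, the following are equivalent.*

*(i) The feature $\mathbb 1\{\mu_{(1,j)}\preceq\mu_{(2,j)}\}$ is identifiable.*

*(ii) For all $\mu,\nu,\rho\in\mathcal P_\alpha$, we have $\mu\preceq\nu$ if and only if $\mu*\rho\preceq\nu*\rho$.*

*(iii) There is a real matrix $A$ such that $\mu\preceq\nu$ if and only if $A\kappa(\mu)\le A\kappa(\nu)$ in the lexicographic order.*

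**Proof.** The differences of cumulants within a column are identifiable, so (iii) implies (i). A factor $\rho$ common to all nodes of another column can be moved to column $j$ without changing the law of the data, so (i) implies (ii). We now assume (ii) and prove (iii).

*Step 1: only the quotient near $0$ matters.* Suppose that $\hat\mu/\hat\nu=\hat\mu'/\hat\nu'$ near $0$. With $\rho$ as in Lemma 2, we have $\mu*\nu'*\rho=\mu'*\nu*\rho$. Comparing this law with $\nu*\nu'*\rho$ and using (ii) gives
$$\mu\preceq\nu\iff\mu'\preceq\nu'. \tag{7}$$

*Step 2: laws with equal cumulants are tied.* Let $\kappa(\mu)=\kappa(\nu)$. By (F2), $\hat\mu/\hat\nu=e^{\hat\sigma}$ near $0$ for a flat $\sigma$. By (F1), there are $t_m$ with $\|\sigma*\chi_{t_m}\|\le4^{-m}$ for $m\ge1$. Put $\sigma_m=\sigma*(\chi_{t_m}-\chi_{t_{m+1}})$. Then
$$\hat\sigma_m=0\ \text{ near }0,\qquad\|\sigma_m\|\le2\cdot4^{-m},\qquad\sum_{m\ge1}\sigma_m=\sigma*\chi_{t_1}.$$
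For $u\in\Omega:=\prod_{m\ge1}[0,2^m]$ define
$$\lambda_u=\mathrm{CP}\Big(\sum_{m\ge1}\big(2^m|\sigma_m|+u_m\sigma_m\big)\Big).$$
The terms of the series are nonnegative, and it converges in $\mathcal M$ uniformly in $u$. So $u\mapsto\lambda_u\in\mathcal P_\alpha$ is continuous, and
$$\hat\lambda_u/\hat\lambda_{u'}=\exp\sum_{m\ge1}(u_m-u'_m)\hat\sigma_m. \tag{8}$$

Let $U,U'$ be independent random points of $\Omega$ with independent uniform coordinates. The event $\{\lambda_U\preceq\lambda_{U'}\}$ is measurable. By (7) and (8), it is unaffected by changes of finitely many coordinates. By completeness and symmetry, its probability is at least $1/2$. Kolmogorov's zero–one law shows that its probability is $1$. The same holds with $U$ and $U'$ exchanged. By Fubini's theorem and transitivity, there is a set $\Omega_0$ of full measure such that all $\lambda_u$ with $u\in\Omega_0$ are tied.

The box $\prod_m[0,2^m-1]$ has measure $\prod_m(1-2^{-m})>0$. Translation by $\mathbf 1=(1,1,\dots)$ maps it onto $\prod_m[1,2^m]$ and preserves the measure on it. Hence there is $u$ such that both $u$ and $u+\mathbf 1$ lie in $\Omega_0$. By (8),
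$$\hat\lambda_{u+\mathbf 1}/\hat\lambda_u=\exp(\hat\sigma\hat\chi_{t_1})=\hat\mu/\hat\nu\quad\text{near }0.$$
By (7), $\mu$ and $\nu$ are tied.

*Step 3: reduction to $\mathbb R^k$.* If $\kappa(\nu)-\kappa(\mu)=\kappa(\nu')-\kappa(\mu')$, then $\mu*\nu'$ and $\mu'*\nu$ are tied by Step 2. Comparing both with $\nu*\nu'$ gives (7) again. Thus there is a set $C\subset\mathbb R^k$ with
$$\mu\preceq\nu\iff\kappa(\nu)-\kappa(\mu)\in C.$$
For $y\in\mathbb R^k$, let $\beta^\pm$ be the positive and negative parts of $\sum_ly_l\beta_l$. The pair $(\mathrm{CP}(\beta^-),\mathrm{CP}(\beta^+))$ has cumulant difference $y$ and is continuous in $y$. So $C$ is Borel and $C\cup(-C)=\mathbb R^k$. Transitivity and (ii) give $C+C\subset C$.

*Step 4: $C$ is a convex cone.* Suppose that $my\in C$ for a positive integer $m$. Either $y\in C$, or $-y\in C$ and then $y=my+(m-1)(-y)\in C$ as well. So $C$ is stable under multiplication by positive rationals.

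For $y\in C$, let $J=\{t\in\mathbb R:ty\in C\}$. Since $J\cup(-J)=\mathbb R$, the Borel set $J$ has positive measure. By Steinhaus's theorem, $J+J\subset J$ contains an interval. Therefore $J$ contains $(0,\infty)$ or $(-\infty,0)$. In the second case $J=\mathbb R$, because $J$ also contains the positive integers. So $C$ is a convex cone.

If $C=\mathbb R^k$, take $A=0$. Otherwise $C$ lies in a half-space $\{a_1\cdot y\ge0\}$ with $a_1\neq0$. Since $C\cup(-C)=\mathbb R^k$, it contains $\{a_1\cdot y>0\}$. Repeating this argument inside $a_1^\perp$ produces the remaining rows of $A$. $\square$

**Corollary 9.** *In the setting of Theorem 8, let $T:\mathcal P_\alpha\to\mathbb R$ be Borel measurable for weak convergence.*

*(a) The ranking by $T$ is identifiable if and only if $T=f(a\cdot\kappa)$ with $a\in\mathbb R^k$ and $f$ strictly increasing.*

*(b) The difference $T(\mu_{(1,j)})-T(\mu_{(2,j)})$ is identifiable if and only if $T=a_0+a\cdot\kappa$.*

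*In particular, every Borel functional on $\mathcal P_\alpha$ that is additive under convolution is a linear combination of $\kappa_1,\dots,\kappa_k$.*

**Proof.** Both conditions are clearly sufficient.

For (a), we must exclude that the construction of $A$ produces a second nonzero row. We use Debreu's argument [7]. If it did, there would be laws with $T(\mu)<T(\nu)$ and $a_1\cdot\kappa(\mu)=a_1\cdot\kappa(\nu)$. Put $\beta=\sum_la_{1,l}\beta_l$ and $\rho_t=\mathrm{CP}(|\beta|+t\beta)$ for $t\in[0,1]$. Then $a_1\cdot\kappa(\rho_t)$ is strictly increasing in $t$. So the uncountably many open intervals $(T(\mu*\rho_t),T(\nu*\rho_t))$ are nonempty and disjoint, which is impossible.

For (b), part (a) gives $T=f(a\cdot\kappa)$. Moving $\rho$ between columns gives
$$T(\mu*\rho)-T(\rho)=T(\mu)-T(\delta_0).$$
Thus $f-f(0)$ is monotone and additive on the range of $a\cdot\kappa$. This range is connected, contains $0$ and is closed under addition, so it is $\{0\}$, a half-line or $\mathbb R$. Hence $f$ is affine.

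Finally, the ranking by an additive Borel functional satisfies (ii), so the same argument applies to it. $\square$

## 6 Long production lines

The proofs above use a free column whose characteristic functions have compact support. On a long line, ordinary machines have a similar effect.

Let $\mathcal B$ be the set of laws on $[-1,1]$. For each $c$, consider a network whose initial and transition probabilities are all at least a fixed $q>0$, a column $j=j(c)$ with $r_j\ge2$, and a sample size $n=n(c)$. In this section $k\geq 1$ is any integer and $\kappa=(\kappa_1,\dots,\kappa_k)$.

We call $\Psi:\mathcal B^2\to\mathbb R$ *estimable along the sequence* if there are statistics $T_c$ with the following property. Whenever the nodes $(1,j)$ and $(2,j)$ have fixed laws $\mu$ and $\nu$, and the other nodes have any laws in $\mathcal B$, possibly depending on $c$, we have $T_c\to\Psi(\mu,\nu)$ in probability as $c\to\infty$.

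**Theorem 10.** *Suppose that $n/c^k\to\infty$ and $n=O(c^{k+1})$. Then $\Psi$ is estimable along the sequence if and only if*
$$\Psi(\mu,\nu)=g\big(\kappa(\mu)-\kappa(\nu)\big),$$
*where $g$ is a pointwise limit of continuous functions on the compact set of possible differences.*

*The condition remains necessary if the laws outside column $j$ and one other column $j'$ are given and known, provided that, for some fixed $\eta>0$, each of them dominates $\eta$ times Lebesgue measure on an interval of length $\eta$.*

**Proof.** *Sufficiency.* For $i=1,2$, let $A_i$ be the event that the path visits $(i,j)$ and the first node of each column adjacent to $j$. It has probability at least $q^3$. By the Markov property, the response given $A_i$ is $S(i,j)$ plus an independent variable whose law does not depend on $i$. So the conditional cumulants given $A_1$ and $A_2$ differ by $\kappa(\mu)-\kappa(\nu)$.

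Reveal the nodes of the path and their contributions one column at a time. Two copies of the chain can be coupled so that they meet with probability at least $q$ at each step. Hence the Doob martingale of the response $b$ has increments bounded by $2+2/q$. By Azuma's inequality, each moment of $(b-\mathbb Eb)/\sqrt c$ is bounded uniformly in $c$ and in the laws. The same holds conditionally on $A_i$.

The first $k$ sample moments of this normalized variable on $A_i$ therefore have errors $O_{\mathbb P}(n^{-1/2})$. Cumulants are polynomials in the moments, and their estimation errors do not change under shifts. So the differences of the sample cumulants of $b$ on $A_1$ and $A_2$ estimate $\kappa(\mu)-\kappa(\nu)$ with error $O_{\mathbb P}(\sqrt{c^k/n})$. Extend the continuous approximations of $g$ to $\mathbb R^k$, and conclude as in Theorem 5(a).

*Necessity.* It suffices to prove the last statement of the theorem. Let $\kappa(\mu)-\kappa(\nu)=\kappa(\mu')-\kappa(\nu')$, and compare the following two choices.

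| | node $(1,j)$ | other nodes of column $j$ | nodes of column $j'$ |
|---|---|---|---|
| first matrix | $\mu$ | $\nu$ | $\nu'$ |
| second matrix | $\mu'$ | $\nu'$ | $\nu$ |

On paths that avoid $(1,j)$, the two responses have the same law. On the other paths, the two columns contribute $\mu*\nu'$ and $\mu'*\nu$. These are laws on $[-2,2]$ with the same first $k$ moments.

Each remaining law is a mixture that gives a fixed weight $\eta'>0$ to a translate of one bump density $f$, as in Lemma C.1. Along a given path, this component is chosen at least $\eta'c/2$ times, except with probability exponentially small in $c$. The squared Hellinger distance $H^2$ is jointly convex and does not increase under convolution. Lemma C.1 therefore gives $H^2\le Cc^{-(k+1)}$ for one observation.

The Hellinger affinity $(1-H^2/2)^n$ of the two samples thus stays bounded away from $0$. So $T_c$ cannot have different limits under the two matrices, and $\Psi(\mu,\nu)=\Psi(\mu',\nu')$. This proves that $g$ exists.

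For its regularity, take the first matrix with $\nu'$ uniform on $[-1,1]$. By Scheffé's lemma, convolution with $\nu'$ turns weak convergence into convergence in total variation. Hence $\mathbb E\arctan T_c$ is continuous in $(\mu,\nu)$ on the weakly compact space $\mathcal B^2$.

A real function on a compact metric space is a pointwise limit of continuous functions exactly when the preimages of open sets are $\sigma$-compact [14, Theorem 24.10]. So $\arctan\Psi$, and hence $\Psi$, has such preimages. The preimages under $g$ are their images under the continuous map $(\mu,\nu)\mapsto\kappa(\mu)-\kappa(\nu)$. They are $\sigma$-compact too. $\square$

## 7 Examples

In these examples the network is fixed and all transitions are positive.

**Example 11 (Measures of dispersion).** Let $\alpha=2$ and let $T$ be a nonconstant Borel index that is invariant under shifts. By Corollary 9, the ranking by $T$ is identifiable exactly when $T$ is a strictly monotone function of the variance. This excludes the interquartile range, the mean absolute deviation and Gini's mean difference, although the ambiguity of shifts affects none of them.

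**Example 12 (Deciding equality).** For $\alpha=2$, one can decide whether two machines have equal means, with an error probability that tends to zero under every law. The same is impossible for equal variances, since $g$ in Theorem 5(b) is continuous in the variance contrasts. It becomes possible for every $\alpha>2$.

For $\alpha=4$, equality of third cumulants can be decided in this sense. Its indicator is then estimable at every rate. So continuity cannot be dropped from Theorem 7.

**Example 13 (Identifiable but not estimable).** Consider the indicator that the characteristic functions of $S(1,j)$ and $S(2,j)$ agree on some neighborhood of $0$. It is identified by two paths that differ only in column $j$. It is not a function of $K$, since two distinct bounded laws can share their first $k$ moments while their analytic characteristic functions differ near $0$. By Theorem 5 it is not estimable.

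**Example 14 (Scope of the assumptions).** The probability $\mathbb P(b(P)\le0)$ is estimable, but it depends on every column and is not a feature.

Theorems 5, 7 and 8 also concern the whole class $\mathcal P_\alpha$. If all entries are known to be bounded, then $\log\mathbb Ee^{S(1,j)}-\log\mathbb Ee^{S(2,j)}$ is estimable from two paths. If all characteristic functions are known to have no zeros, then so is $|\hat\mu_{(1,j)}(1)/\hat\mu_{(2,j)}(1)|$. By Theorem 10, the first of these comparisons cannot be estimated on long lines with any polynomial sample size.

## A Fourier transforms near the origin

The two facts used in Section 3 are weighted forms of classical lemmas of Wiener, Ditkin and Lévy, see [13, 22]. We include proofs.

**Lemma A.1.** *Statements (F1) and (F2) hold.*

**Proof.** Put
$$R(u)=\int(1+|x|)^\alpha\Big|\chi(x-u)-\sum_{l=0}^k\frac{(-u)^l}{l!}\chi^{(l)}(x)\Big|\,dx .$$
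Taylor's formula gives $R(u)\le C|u|^{k+1}$ for $|u|\le1$. The triangle inequality gives $R(u)\le C|u|^\alpha$ for $|u|\ge1$. A flat $\sigma$ annihilates the Taylor polynomial. So for $t\ge1$,
$$\|\sigma*\chi_t\|\le t^\alpha\int R(y/t)\,d|\sigma|(y)\le C\int|y|^\alpha\min\big(1,|y/t|^{k+1-\alpha}\big)\,d|\sigma|(y).$$
This tends to $0$ by dominated convergence, which proves (F1).

For (F2), let $\rho^{(t)}$ be the image of $\rho$ under division by $t$, and put $\tau=(\rho^{(t)}-\delta_0)*\chi$. By dominated convergence,
$$\|\tau\|\le\int\|\chi(\cdot-y/t)-\chi\|\,d\rho(y)\to0\qquad(t\to\infty).$$
Fix $t$ with $\|\tau\|<1$. Then $\sigma'=\sum_{m\ge1}(-1)^{m-1}\tau^{*m}/m$ converges in $\mathcal M$ and has mass $0$. Near $0$ we have $e^{\hat\sigma'}=1+\hat\tau=\hat\rho^{(t)}$. Let $\sigma$ be the image of $\sigma'$ under multiplication by $t$. Then $e^{\hat\sigma}=\hat\rho$ near $0$, and differentiation at $0$ identifies the moments of $\sigma$. $\square$

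## B Limits of continuous functions

We use Baire's characterization theorem, see [14, Section 24] and, for vector values, [24]. It states that a map from a Euclidean space to a separable Banach space is a pointwise limit of continuous maps if its restriction to every nonempty compact set has a point of continuity. By the category theorem, the following condition is sufficient.

**(B)** For every $\varepsilon>0$, every nonempty compact set has a nonempty relatively open subset on which the oscillation of the map is at most $\varepsilon$.

The use of a minimal set below is familiar from proofs of Namioka's theorem [20].

**Lemma B.1.** *Let $g:W^k\to\mathbb R$ and $f=\arctan g$.*

*(a) If $f$ satisfies (B), then $g$ is a pointwise limit of continuous functions.*

*(b) Let $k\ge1$. Suppose that for every nonempty compact $D\subset W^k$ and every $\varepsilon>0$, there are $y^0\in D$, $\delta>0$ and $a\in\mathbb R$ such that (6) holds. Then $g$ has approximations as in Theorem 5(b).*

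**Proof.** For (a), approximate $f$ by continuous functions $f_N$. Truncate them at $\pm(\pi/2-1/N)$ and apply the tangent.

For (b), taking $D$ to be a point shows that each $f(z,\cdot)$ is continuous. So
$$G(z)=f(z,\cdot)/(1+|\cdot|)$$
defines a map from $W^{k-1}$ to the Banach space $C_0(W)$. We verify (B) for $G$.

Fix a nonempty compact $F\subset W^{k-1}$ and $\varepsilon>0$. Choose a closed ball $B\subset W$ outside which $\pi/(1+|w|)\le\varepsilon$. Let $D_0$ be the compact set of points of $F\times B$ at which the restriction of $f$ to $F\times W$ has oscillation at least $3\varepsilon$.

Suppose that $D_0$ projects onto $F$. By Zorn's lemma and compactness, it contains a minimal compact set $D$ with this property. Take $y^0=(z^0,w^0)$, $\delta$ and $a$ as in (6), and put
$$O=\{y\in D:|y-y^0|<\delta/2\}.$$
Let $F'$ be the complement in $F$ of the projection of $D\setminus O$. It is relatively open, and it is nonempty by minimality. Every point of $F'$ is the projection of a point of $O$. So (6) gives $|f-a|\le\varepsilon$ on
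$$F'\times\{w:|w-w^0|<\delta/2\}.$$
This set is open in $F\times W$ and meets $O\subset D_0$, which contradicts the definition of $D_0$.

Hence some $z\in F$ is not in the projection of $D_0$. By compactness of $B$, we have $|f(z',w)-f(z,w)|\le3\varepsilon$ for all $w\in B$ and all $z'\in F$ near $z$. Thus $G$ has oscillation at most $6\varepsilon$ on a neighborhood of $z$ in $F$. This proves (B).

Let $G_N$ be continuous maps that converge pointwise to $G$. The functions $f_N(z,w)=(1+|w|)G_N(z)(w)$ are jointly continuous, and for each $z$ they converge to $f$ locally uniformly in $w$. Truncating and applying the tangent preserves this convergence, because $f(z,\cdot)$ stays away from $\pm\pi/2$ on compact sets. $\square$

## C A Hellinger bound for long convolutions

Let $f$ be a rescaled and normalized copy of the bump function $\exp(-1/(1-x^2))\mathbb 1\{|x|<1\}$. Under $f$, the score $f'/f$ is centered and has moments of all orders. For densities $u_1,u_2$ we write $H^2(u_1,u_2)=\int(\sqrt{u_1}-\sqrt{u_2})^2$. The representation of scores by conditional expectations used below is classical [3]; for higher derivatives see [4].

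**Lemma C.1.** *There is $C=C(f,k)$ such that, for all laws $\rho_1,\rho_2$ on $[-2,2]$ with the same first $k$ moments and all $m\ge k+1$,*
$$H^2(\rho_1*f^{*m},\,\rho_2*f^{*m})\le Cm^{-(k+1)}.$$

**Proof.** Put $F=f^{*m}$, and read $0/0$ as $0$. The score $F'/F$ is the conditional expectation, given the sum, of the average of $m$ independent scores of $f$. Jensen's inequality and the Marcinkiewicz–Zygmund inequality give
$$\int|F'/F|^sF\le C_s\,m^{-s/2}\qquad(s\ge2). \tag{9}$$
Write $F=F_0*\dots*F_k$, where each factor contains at least $\lfloor m/(k+1)\rfloor$ copies of $f$. Then $F^{(k+1)}=F_0'*\dots*F_k'$. So $F^{(k+1)}/F$ is a conditional expectation of a product of $k+1$ independent scores. By (9) with $s=2$,
$$\int(F^{(k+1)})^2/F\le Cm^{-(k+1)}. \tag{10}$$

Now take $s=2k+2$. Let $A(y)$, $B(y)$, $J(y)$ and $L(y)$ be the integrals over $[y-2,y+2]$ of
$$F,\qquad|F'|,\qquad(F^{(k+1)})^2/F,\qquad|F'/F|^sF,$$
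respectively. The densities $u_i=\rho_i*F$ satisfy $|u_i-A/4|\le B$. Taylor's formula, the equality of moments and the Cauchy–Schwarz inequality give $(u_1-u_2)^2\le CAJ$.

Where $B\le A/8$, we have $u_1+u_2\ge A/4$, and therefore $(\sqrt{u_1}-\sqrt{u_2})^2\le CJ$.

Where $B>A/8$, we have $(\sqrt{u_1}-\sqrt{u_2})^2\le u_1+u_2\le6B$. Hölder's inequality gives $B\le A^{1-1/s}L^{1/s}$, and hence $B\le8^{s-1}L$.

Thus $H^2(u_1,u_2)\le C\int(J+L)$, and the claim follows from (9) and (10). $\square$
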